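# Shadow prices without a dominating discount: a sharp threshold for linear systems with convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Aubin and Clarke proved a normal maximum principle, with a weighted integrability condition on the adjoint variable, for infinite-horizon problems with linear dynamics, locally Lipschitz cost and a sufficiently large discount rate $\delta$. We allow joint convex constraints on the state and the (bounded) control. The competing trajectories are those whose discounted $(r+1)$-th power is integrable, $r$ being the growth order of the cost's generalized gradient. The initial state is assumed interior to the set $D$ of feasible initial states.

The normal maximum principle and the shadow price relation then hold for every $\delta>0$, with no inward pointing condition. Suppose further that the constraints require the control and a linear output of the state to lie in a compact convex set. The integrability condition then holds whenever $\delta<(r+1)\kappa$, where $\kappa$ is the exponential rate at which the state can be driven away from the boundary of $D$. For every such system with $\delta=(r+1)\kappa$, it fails for some time-dependent linear cost.

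**AMS subject classification:** 49K15, 49J52, 49K40.

**Key words:** infinite horizon, state constraints, transversality, shadow prices, generalized gradients.

## Introduction

Consider a discounted problem governed by $\dot x=Fx+Gu$, with $u$ in a compact convex set, and let $\lambda(F)$ be the largest real part of an eigenvalue of $F$. Theorem 1 of Aubin and Clarke [4] provides a normal adjoint variable $p$ which lies in a weighted $L^q$ space and whose initial value is a shadow price. Its hypothesis is $\delta>(r+1)\lambda(F)$.

We extend that theorem to state and mixed constraints, for initial states interior to the feasible set. For constraints of compact output type, the lower bound on $\delta$ is replaced by an *upper* bound $\delta<(r+1)\kappa$. Under the hypothesis of [4] one has $\kappa=\infty$, and every initial state is interior. The new bound is sharp for each system separately, in the sense that equality always produces a counterexample. Without state constraints, it excludes only finitely many discount rates.

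The theorem of [4] has been developed in several directions. Aseev and Kryazhimskii [1] and Aseev and Veliov [2], [3] identify the adjoint variable for nonlinear systems under dominating discount conditions and their generalizations. Cannarsa and Frankowska [8] obtain sensitivity and transversality relations through the value function. Khlopin [12] dispenses with asymptotic hypotheses, but his conditions may be abnormal.

With state constraints, Basco, Cannarsa and Frankowska [6] prove necessary conditions and sensitivity relations when the value function is locally Lipschitz. The sufficient conditions for this in [5], [6] combine inward pointing with a large discount. Tauchnitz [18] assumes that the state derivative of the dynamics is integrable in time, which here would mean $F=0$. All these papers admit nonlinear dynamics, which we do not. Our results, on the other hand, apply when inward pointing fails and the value function is not Lipschitz up to the boundary.

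For convex costs, supporting prices with a transversality property are classical: see Weitzman [19], Benveniste and Scheinkman [7], Magill [13] and Takekuma [17]. Adjoint arcs of bounded variation are treated by Rockafellar [16]. Our Theorem 1 is a counterpart of these results for nonconvex costs, and the main contribution lies in Theorems 2 and 3. The condition $\delta<(r+1)\kappa$ resembles the productivity assumptions of multisector growth theory [14], but it involves no monotonicity.

The results are stated in §1 and illustrated in §2. Theorem 1 is proved in §3, using a stability result established in §4. Section 5 studies $\kappa$, and §§6 and 7 prove Theorems 2 and 3.

For a locally Lipschitz function $f$, we write $f^\circ(x;v)$ for Clarke's directional derivative and $\partial f(x)$ for the generalized gradient [9]. Thus
$$f^\circ(x;v)=\limsup_{y\to x,\ \varepsilon\downarrow0}\frac{f(y+\varepsilon v)-f(y)}{\varepsilon}=\max_{\zeta\in\partial f(x)}\langle\zeta,v\rangle ,$$
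and $\partial(-f)=-\partial f$. The normal cone to a convex set $K$ is denoted $N_K$.

## 1. An infinite-horizon problem with state constraints

Let $F$ and $G$ be $n\times n$ and $n\times m$ matrices. Let $K\subset\mathbb R^n\times\mathbb R^m$ be a closed convex set whose projection on $\mathbb R^m$ is bounded. Its projection $\Omega$ on $\mathbb R^n$ is then closed. We put $K(x)=\{u:(x,u)\in K\}$.

Fix $\delta>0$ and $r\ge0$, and set
$$\nu=r+1,\qquad 1/q+1/\nu=1,\qquad \omega=\delta/\nu,\qquad d\mu=e^{-\delta t}dt .$$
Unless otherwise indicated, Lebesgue spaces refer to $\mu$ on $[0,\infty)$. The norm of $L^\nu$ is $\|\cdot\|$, and its pairing with $L^q$ is $\langle\cdot,\cdot\rangle_\mu$.

A *process* is a pair $z=(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, such that
$$\dot x(t)=Fx(t)+Gu(t),\qquad z(t)\in K\qquad\text{a.e. }t\ge0. \tag{1.1}$$
It is *admissible* if $z\in L^\nu$. Processes on $[t,\infty)$ are defined by translation. The problem is to minimize
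$$J(z)=\int_0^\infty e^{-\delta t}g(t,z(t))\,dt \tag{1.2}$$
over the admissible processes with $x(0)=x_0$.

The function $g$ is measurable in $t$ and locally Lipschitz in $z$, with $g(\cdot,0)\in L^1$. We assume that, for some $c_0\in L^q$ and some constant $c$,
$$|\zeta|\le c_0(t)+c|z|^r\qquad\text{for all }\zeta\in\partial g(t,z), \tag{1.3}$$
where $\partial$ refers to $z$. By the mean value theorem and Hölder's inequality, $J$ is finite and Lipschitz on bounded subsets of $L^\nu$.

**Definition.** $D$ is the set of initial states of admissible processes. For $s\in D$, $\alpha(s)$ is the infimum of $J$ over the admissible processes starting at $s$.

**Theorem 1.** *Let $\delta>0$ be arbitrary, let $x_0\in\operatorname{int}D$, and let $\bar z=(\bar x,\bar u)$ solve the problem. Then $\alpha$ is Lipschitz near $x_0$. There exist $\zeta\in L^q$ with $\zeta(t)\in\partial g(t,\bar z(t))$ a.e., and a right-continuous function $p$ of locally bounded variation, with Lebesgue decomposition $dp=\dot p\,dt+dp_s$, such that*
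$$\big(\dot p(t)+F^*p(t),\,G^*p(t)\big)-e^{-\delta t}\zeta(t)\in N_K(\bar z(t))\quad\text{a.e.}, \tag{1.4}$$
$$\frac{dp_s}{|dp_s|}(t)\in N_\Omega(\bar x(t))\quad |dp_s|\text{-a.e.}, \tag{1.5}$$
$$\bar u(t)\text{ maximizes }\ u\mapsto\langle p(t),Gu\rangle-e^{-\delta t}g(t,\bar x(t),u)\ \text{ over }K(\bar x(t))\quad\text{a.e.} \tag{1.6}$$
*Moreover, for every $t\ge0$ and every admissible process $z=(x,u)$ on $[t,\infty)$,*
$$\langle p(t),\bar x(t)-x(t)\rangle\le\int_t^\infty\langle\zeta,z-\bar z\rangle\,d\mu , \tag{1.7}$$
*and*
$$-p(0)\in\partial\alpha(x_0). \tag{1.8}$$

To estimate $p$ at infinity we assume that the constraints are of compact output type:

**(H)** $K=\{(x,u):(Cx,u)\in K_0\}$ for a matrix $C$ and a compact convex set $K_0$.

The choice $C=0$ gives the setting of [4], and $C=I$ gives any compact convex $K$.

**Definition.** Let $d(s)$ be the distance from $s$ to the complement of $D$. The *recovery rate* $\kappa$ is the supremum of the numbers $k>0$ with the following property. There is $c_k>0$ such that, for all $s\in\operatorname{int}D$ and $T\ge0$, some admissible process starting at $s$ satisfies
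$$d(x(T))\ge c_k\min\{1,\,e^{kT}d(s)\}. \tag{1.9}$$
We set $\kappa=0$ if there is no such $k$, and $\kappa=\infty$ if $D=\mathbb R^n$.

**Theorem 2.** *Assume (H) and the hypotheses of Theorem 1, and let $(p,\zeta)$ be any pair as in that theorem. If $\delta<(r+1)\kappa$, then*
$$\int_0^\infty e^{(q-1)\delta t}|p(t)|^q\,dt<\infty\ \text{ if }r>0,\qquad \sup_{t\ge0}e^{\delta t}|p(t)|<\infty\ \text{ if }r=0, \tag{1.10}$$
*and for $r>0$ the integrand in (1.10) tends to $0$ as $t\to\infty$.*

*Whatever the value of $\delta$, if $\kappa>0$ then $|p(t)|=O(e^{-kt})$ for every $k<\min\{\kappa,\omega\}$.*

**Theorem 3.** *Assume (H), let $x_0\in\operatorname{int}D$, and suppose that $\delta=(r+1)\kappa$. Then there is $\zeta\in L^q$ such that the problem with $g(t,z)=\langle\zeta(t),z\rangle$ has a solution, but no solution admits a function $p$ satisfying (1.4), (1.5) and (1.10).*

*If $D$ is bounded, this holds for a residual set of $\zeta$ in the unit ball of $L^q$, equipped with the $L^1$ metric.*

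**Corollary 4.** *Let $K=\mathbb R^n\times U$ with $U$ compact and convex, and let $x_0\in\operatorname{int}D$.*

*(a) If $\delta/(r+1)$ is not the real part of an eigenvalue of $F$, every solution has a locally absolutely continuous $p$ satisfying (1.4)–(1.8), and (1.10) holds for both $p$ and $\dot p$.*

*(b) If $\delta/(r+1)$ is the real part of an eigenvalue of $F$, the conclusion of (a) fails for some time-dependent linear cost.*

*Proof.* Here $N_\Omega=\{0\}$ and $N_K=\{0\}\times N_U$. Hence $dp_s=0$ and $\dot p=-F^*p+e^{-\delta t}\zeta_1$, where $\zeta_1$ is the state component of $\zeta$. By Proposition 5.3(c), $\kappa>\omega$ in case (a) and $\kappa=\omega$ in case (b). Apply Theorems 1–3. Q.E.D.

**1.11 Remarks.**

(a) Every process is admissible if $K$ is bounded or if $\delta>(r+1)\lambda(F)$. If $g\ge c|x|^{r+1}-c'$ with $c>0$, inadmissible processes have infinite cost. In other cases admissibility may be a real restriction, and we assert nothing about optimal processes outside $L^\nu$.

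(b) If $\delta>(r+1)\lambda(F)$, then $D=\mathbb R^n$. We thus recover [4, Theorem 1], supplemented by the full maximum condition (1.6).

One assertion there is not recovered, namely that $e^{\delta t}p(t)$ converges when $r=0$, and it is false in general. Let $F$ generate a nontrivial rotation of the plane, and take $G=0$, $g=|x|$ and $|x_0|=1$. The only adjoint arc with $e^{\delta t}p$ bounded is given by $e^{\delta t}p(t)=-\bar x(t)/\delta$.

(c) If $K$ is compact, $D$ and $\kappa$ do not depend on $\delta$ or $r$. When $0<\kappa<\infty$, the number $(r+1)\kappa$ is then exactly the smallest discount rate at which (1.10) can fail. Theorem 3 makes no claim about larger rates.

(d) Under (H), $\kappa>0$ if $(F,G)$ is controllable and $\operatorname{int}K$ contains an equilibrium (Proposition 5.3). In that case $p(t)\to0$ exponentially at every discount rate.

## 2. Three examples

**A. A large discount can destroy (1.10).** Let
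$$\dot x=x+u,\qquad |x|\le2,\qquad |u|\le1,\qquad g=-x,\qquad x_0=0 .$$
Then $D=[-1,1]$. The largest value of $d(x(T))$ attainable from $s$ is $\min\{1,e^Td(s)\}$, so $\kappa=1$.

The pointwise largest admissible trajectory is optimal. It uses $u=1$ until $t=\log2$ and $u=-1$ afterwards. The constraint $|x|\le2$ is inactive, so (1.4) and (1.5) give $\dot p+p=-e^{-\delta t}$ and $p(\log2)=0$. Hence
$$p(t)=-e^{-t}\int_{\log2}^te^{(1-\delta)\tau}d\tau .$$
For each $r\ge0$, (1.10) holds if and only if $\delta<r+1$. In particular, it fails throughout the dominating range $\delta>(r+1)\lambda(F)$.

**B. A second-order state constraint.** Let $\dot x_1=x_2$, $\dot x_2=u$, $|x_1|\le1$ and $|u|\le1$. Then
$$D=\{x:\ |x_1|\le1,\ \big|x_1+\tfrac12x_2|x_2|\big|\le1\}.$$
Every point of $D$ can be brought to rest within time $2$, and then to the origin within a further time $2$. By Proposition 5.3(a), $\kappa=\infty$. So for every $\delta>0$, every globally Lipschitz cost and every $x_0\in\operatorname{int}D$, each solution has a bounded current-value price $e^{\delta t}p(t)$.

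Yet inward pointing fails at $(1,0)$, and $\alpha$ need not be Lipschitz on $D$. Take $g=\min\{u^2,1\}$ and a small $v>0$. From $(1-v^2/2,v)$ the control $u=-1$ is forced on $[0,v]$, so $\alpha\ge v-O(v^2)$ there. From $(1-v^2,v)$ the control $u=-1/2$ on $[0,2v]$, followed by $u=0$, gives $\alpha\le v/2$. The two points are only $v^2/2$ apart.

**C. The example of [4, §2].** There $\dot x_1=-x_2$, $\dot x_2=-x_1+u$, $u\in[-1,0]$, $g=x_1$, $r=0$ and $\delta<1$. The zero process is optimal from $x_0=0$, and no adjoint arc satisfies (1.10). Since
$$\tfrac{d}{dt}(x_1-x_2)=(x_1-x_2)-u,$$
we have $D=\{-1\le x_1-x_2\le0\}$ and $\kappa=1>\delta$. The initial state lies on the boundary of $D$, so the hypothesis $x_0\in\operatorname{int}D$ cannot be omitted.

## 3. Proof of Theorem 1

The Lipschitz property of $\alpha$ is part of Proposition 4.3. From [4] we take the device of subtracting $\alpha$ from the cost and then applying a minimax theorem.

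We use that theorem in the following form [11]. Let $A$ be convex, let $\Sigma$ be a compact convex subset of a locally convex space, and let $f:A\times\Sigma\to\mathbb R$ be affine in each variable and continuous in the second. Then $\inf_A\max_\Sigma f=\max_\Sigma\inf_Af$.

Let $E_T$ be the Banach space of continuous functions $b:[0,\infty)\to\mathbb R^n$ which vanish at $0$ and are constant on $[T,\infty)$, with the supremum norm. Put $E=\bigcup_TE_T$.

**STEP 1.** For $h\in L^\nu$ let
$$I(h)=\int_0^\infty g^\circ(t,\bar z(t);h(t))\,d\mu .$$
The integrand is measurable, because the upper limit defining $g^\circ$ can be taken over a countable family. By (1.3), $I$ is continuous and sublinear. It is therefore the support function of a weak\* compact convex set $\Sigma\subset L^q$. Testing with rational vectors times indicator functions shows that each $\zeta\in\Sigma$ satisfies $\zeta(t)\in\partial g(t,\bar z(t))$ a.e.

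A *variation* consists of:

- a pair $z=(x,u)\in L^\nu$, with $x$ continuous and $z(t)\in K$ a.e.;
- finitely many numbers $\beta_i\ge0$ and measurable functions $v_i$, with $v_i(t)\in K(\bar x(t))$ a.e. and $v_i(t)=\bar u(t)$ for large $t$.

We require that the function
$$b(t)=x(t)-x(0)-\int_0^t\Big[Fx+Gu+\sum_i\beta_iG(v_i-\bar u)\Big]d\tau$$
belong to $E$, and we put $\Theta=\sum_i\beta_i[J(\bar x,v_i)-J(\bar z)]$. The triples $(z,b,\Theta)$ arising from variations form a convex set. We claim that
$$I(z-\bar z)+\Theta+(-\alpha)^\circ(x_0;x(0)-x_0)\ge0\qquad\text{if }b=0. \tag{3.1}$$

Choose $T$ beyond which all $v_i$ equal $\bar u$. For small $\varepsilon>0$ put
$$z_\varepsilon=(x_\varepsilon,u_\varepsilon)=\bar z+\varepsilon(z-\bar z),\qquad v_{i,\varepsilon}=v_i+\varepsilon(u-v_i),\qquad \varepsilon_i=\frac{\varepsilon\beta_i}{1-\varepsilon}.$$
By convexity, $z_\varepsilon$ and $(x_\varepsilon,v_{i,\varepsilon})$ take values in $K$. Since $v_{i,\varepsilon}-u_\varepsilon=(1-\varepsilon)(v_i-\bar u)$,
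$$\dot x_\varepsilon=Fx_\varepsilon+G\Big[u_\varepsilon+\sum_i\varepsilon_i(v_{i,\varepsilon}-u_\varepsilon)\Big].$$

We apply the usual chattering construction. Divide $[0,T]$ into $j$ equal intervals. In each, replace $u_\varepsilon$ by $v_{i,\varepsilon}$ on disjoint subintervals of relative lengths $\varepsilon_i$, and call the resulting control $u^j$. The indicator function of the set assigned to the index $i$ converges weak\* to $\varepsilon_i$ on $[0,T]$.

Thus $(x_\varepsilon,u^j)$ is a $b_j$-process in the sense of §4, with $b_j\to0$ in $E_T$, and these pairs are bounded in $L^\nu$. Proposition 4.3(b) gives
$$\alpha(x_\varepsilon(0))\le\lim_jJ(x_\varepsilon,u^j)=J(z_\varepsilon)+\sum_i\varepsilon_i\big[J(x_\varepsilon,v_{i,\varepsilon})-J(z_\varepsilon)\big].$$
Subtract $\alpha(x_0)=J(\bar z)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Fatou's lemma applies by (1.3), and (3.1) follows.

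**STEP 2.** By (3.1) and the minimax theorem, there are $\zeta\in\Sigma$ and $\xi\in-\partial\alpha(x_0)$ such that
$$Q:=\langle\zeta,z-\bar z\rangle_\mu+\Theta+\langle\xi,x(0)-x_0\rangle$$
is nonnegative for every variation with $b=0$.

Let $\Phi(b)$ be the infimum of $Q$ over the variations with given $b\in E$. Then $\Phi$ is convex and $\Phi(0)=0$. By Proposition 4.3(a), $\Phi$ is bounded above near $0$ in each $E_T$. Hence $\Phi>-\infty$, and its directional derivative at $0$ is a finite sublinear function on $E$. The Hahn–Banach theorem gives a linear functional $\Lambda\le\Phi$, which is necessarily continuous on each $E_T$.

Represent $\Lambda$ on $E_T$ by a vector measure $m_T$ on $[0,T]$. For absolutely continuous $b\in E_T$, Fubini's theorem gives
$$\Lambda(b)=\int_0^T\langle m_T((t,T]),\dot b(t)\rangle\,dt .$$
The right-continuous functions $t\mapsto-m_T((t,T])$, $0\le t<T$, therefore agree on their common domains. They define a function $p$ of locally bounded variation. For every variation with $x$ locally absolutely continuous,
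$$\langle\zeta,z-\bar z\rangle_\mu+\Theta+\langle\xi,x(0)-x_0\rangle+\int_0^\infty\langle p,\dot b\rangle\,dt\ge0. \tag{3.2}$$

**STEP 3.** Put $p(0-)=\xi$, so that $dp$ has the atom $p(0)-\xi$ at $0$. Fix a point $a=(a_1,a_2)\in K$ and a Lipschitz function $\chi:[0,\infty)\to[0,1]$ with bounded support. In (3.2) take $z=\bar z+\chi(a-\bar z)$ and no $v_i$. Integration by parts shows that $\chi$ has nonpositive integral against the scalar measure
$$\langle a_1-\bar x,dp\rangle+\big\langle a-\bar z,\ (F^*p,G^*p)-e^{-\delta t}\zeta\big\rangle\,dt .$$
This measure is therefore nonpositive, and so are its absolutely continuous and singular parts.

Letting $a$ run through a countable dense subset of $K$, we obtain (1.4) and (1.5). We also obtain $p(0)-\xi\in N_\Omega(x_0)$. This cone is $\{0\}$, since $x_0\in\operatorname{int}D$ and $D\subset\Omega$. Thus (1.8) holds.

**STEP 4.** In (3.2) take $z=\bar z$ and a single $v$ with $\beta=1$. Then
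$$\int_0^\infty\Big\{\langle p,G(v-\bar u)\rangle-e^{-\delta t}[g(t,\bar x,v)-g(t,\bar z)]\Big\}dt\le0 .$$
Choose for $v$ a measurable maximizer in (1.6) on $[0,T]$, and $\bar u$ afterwards. Since $T$ is arbitrary, (1.6) follows.

Finally, let $z$ be admissible on $[t,\infty)$. Let $\chi$ equal $0$ before $t$, equal $1$ after $t+\varepsilon$, and be affine in between. Applying (3.2) to $\bar z+\chi(z-\bar z)$ gives
$$\int_t^\infty\chi\langle\zeta,z-\bar z\rangle\,d\mu+\frac1\varepsilon\int_t^{t+\varepsilon}\langle p,x-\bar x\rangle\,d\tau\ge0 .$$
As $\varepsilon\downarrow0$ this becomes (1.7). Q.E.D.

## 4. A stability result

Convex combinations, translates and concatenations of admissible processes are admissible. In particular, $D$ is convex and admissible trajectories remain in $D$.

Write $\mathbb R^n=X_-\oplus X_+$ for the spectral decomposition of $F$ according to real parts $<\omega$ and $\ge\omega$. Fix $\sigma\in(0,\omega)$ larger than the real parts of the eigenvalues on $X_-$. The letter $c$ denotes positive constants which may change from line to line.

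**Lemma 4.1.** *Any two admissible processes satisfy*
$$|z(t)-z'(t)|\le ce^{\sigma t}\big(1+|x(0)-x'(0)|\big)\quad\text{a.e.} \tag{4.1}$$
*The set $D$ is closed, and the admissible processes starting at a given point form a weakly compact subset of $L^\nu$.*

*Proof.* The $X_+$ component of a process has the form
$$x_+(t)=e^{Ft}v-\int_t^\infty e^{F(t-\tau)}(Gu(\tau))_+\,d\tau,\qquad v\in X_+ .$$
The integral is bounded by a constant independent of the process, and $e^{Ft}v\in L^\nu$ only if $v=0$. On $X_-$ we have $|e^{Ft}|\le ce^{\sigma t}$. So a process is admissible exactly when $v=0$, and variation of constants gives (4.1).

Let $z_j$ be admissible, with $x_j(0)$ convergent. Along a subsequence, $u_j$ converges weak\* in $L^\infty$ and $x_j$ converges locally uniformly. The limit is a process, since $K$ is closed and convex. By (4.1) and dominated convergence, it is admissible and is the weak limit of the subsequence in $L^\nu$. This proves the remaining assertions. Q.E.D.

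**Lemma 4.2.** *For $a\in\operatorname{int}D$ and $T>0$, some admissible process starting at $a$ stays in $\operatorname{int}D$ on $[0,T]$.*

*Proof.* Take any admissible process $z^a$ starting at $a$. It stays in $\operatorname{int}D$ on some interval $[0,\tau]$ with $\tau>0$. Any $s\in\operatorname{int}D$ can be written as $\lambda a+(1-\lambda)s'$ with $s'\in D$ and $0<\lambda<1$. The corresponding combination of $z^a$ with an admissible process from $s'$ stays in $\operatorname{int}D$ on the same interval $[0,\tau]$. Now concatenate finitely many such pieces. Q.E.D.

For $b\in E_T$, a *$b$-process* is a pair $z=(x,u)\in L^\nu$ with $z(t)\in K$ a.e. and
$$x(t)=x(0)+b(t)+\int_0^t(Fx+Gu)\,d\tau .$$

**Proposition 4.3.** *Let $x_0\in\operatorname{int}D$ and $T>0$. There are $\rho,R>0$ with the following properties.*

*(a) If $b\in E_T$ and $|s-x_0|+\|b\|_\infty\le2\rho$, some $b$-process starting at $s$ has norm at most $R$.*

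*(b) For each $R'$ there is $N$ such that*
$$\alpha(s)\le J(z)+N\big(|x(0)-s|+\|b\|_\infty\big)$$
*whenever $|s-x_0|\le\rho$, $b\in E_T$, and $z$ is a $b$-process with $\|z\|\le R'$.*

*(c) $\alpha$ is Lipschitz near $x_0$.*

*Proof.* (a) By Lemma 4.2 there are an admissible process $z^0=(x^0,u^0)$ from $x_0$ and a number $\rho_0>0$ such that $d(x^0(t))>\rho_0$ on $[0,T]$. Let $e_i$ be the standard basis, and choose measurable $u_i^\pm(t)\in K(x^0(t)\pm\rho_0e_i)$. For $h\in\mathbb R^n$ put
$$v(t,h)=\rho_0^{-1}\sum_i\big[h_i^+(u_i^+(t)-u^0(t))+h_i^-(u_i^-(t)-u^0(t))\big],$$
where $h_i^\pm$ are the positive and negative parts of $h_i$. This function is uniformly Lipschitz in $h$ and vanishes at $h=0$. If $\sum|h_i|\le\rho_0$, then $z^0(t)+(h,v(t,h))$ is a convex combination of points of $K$.

Solve on $[0,T]$ the equation
$$h(t)=s-x_0+b(t)+\int_0^t\big[Fh(\tau)+Gv(\tau,h(\tau))\big]d\tau .$$
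By Gronwall's inequality, $\sum|h_i(t)|\le\rho_0$ when $\rho$ is small. Take $z=z^0+(h,v(\cdot,h))$ on $[0,T]$, and continue from $x(T)\in D$ by any admissible process. The norm is uniformly bounded by (4.1).

(b) We use the convexity argument of Robinson [15]. Let $\varepsilon=|x(0)-s|+\|b\|_\infty$, which we may assume positive. By (a) there is a $(-\rho b/\varepsilon)$-process $z''$, of norm at most $R$, starting at $s-\rho(x(0)-s)/\varepsilon$. Then
$$z'=\frac{\rho z+\varepsilon z''}{\rho+\varepsilon}$$
is an admissible process from $s$, and $\|z'-z\|\le\varepsilon(R+R')/\rho$. Since $J$ is Lipschitz on bounded sets, (b) follows.

(c) By (4.1), the admissible processes starting near $x_0$ form a bounded set. So $\alpha$ is finite there, and (b) with $b=0$ gives (c). Q.E.D.

## 5. The recovery rate

From now on we assume (H) and $\operatorname{int}D\ne\emptyset$. We say that $s$ can be *steered* to $s'$ in time $T$ if some admissible process has $x(0)=s$ and $x(T)=s'$.

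Let $X_0=\{v\in X_-:Ce^{Ft}v=0\text{ for all }t\}$. This subspace is invariant under $F$. Let $P$ be the orthogonal projection onto $X_0^\perp$.

**Lemma 5.1.** *$D+X_0=D$, and $PD$ is compact.*

*Proof.* For $v\in X_0$, adding $(e^{Ft}v,0)$ to an admissible process gives another one. This proves the first assertion, and shows that $PD=D\cap X_0^\perp$ is closed.

Along admissible processes, $Cx$, $u$ and $x_+$ are uniformly bounded. Hence the seminorm
$$s\mapsto|s_+|+\int_0^1|Ce^{Ft}s|\,dt$$
is bounded on $D$. By analyticity, its kernel is $X_0$. Q.E.D.

The *reduced system* is $\dot x=PFx+PGu$ on $X_0^\perp$, with the constraint $(Cx,u)\in K_0$. Since $PF=PFP$ and $C=CP$, each admissible process projects to an admissible reduced process.

Conversely, consider an $L^\nu$ solution of the reduced equation, possibly with an added forcing term in $X_0^\perp$. It lifts to a solution of the original equation with the same control and forcing term, and with any prescribed initial $X_0$ component. The lift lies in $L^\nu$ by Young's inequality, because $X_0\subset X_-$. Thus the reduced system has the compact feasible set $PD$ and the same recovery rate.

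Suppose $D\ne\mathbb R^n$, and let $\Delta$ be the diameter of $PD$. The function $d$ is $1$-Lipschitz, concave on $D$, invariant under $X_0$, and at most $\Delta/2$. For $s\in\operatorname{int}D$, $a\in D$ and $0\le\lambda\le d(s)/(3\Delta)$, we can write
$$s=\lambda a+(1-\lambda)s'\qquad\text{with }d(s')\ge d(s)/2 . \tag{5.1}$$
Indeed, $|P(s'-s)|\le\lambda\Delta/(1-\lambda)\le\frac25d(s)$.

Fix $a\in\operatorname{int}D$, and put $D_\theta=\theta a+(1-\theta)D$ for $0\le\theta\le1$. These sets decrease as $\theta$ increases. By concavity and (5.1),
$$d\ge\theta\,d(a)\ \text{ on }D_\theta,\qquad s\in D_{d(s)/(3\Delta)}\ \text{ for }s\in D. \tag{5.2}$$

**Lemma 5.2.** *Let $0<\theta_0<\theta_1\le1$ and $T>0$. If every point of $D_{\theta_0}$ can be steered into $D_{\theta_1}$ in time $T$, then $\kappa\ge T^{-1}\log(\theta_1/\theta_0)$.*

*Proof.* Put $M=\theta_1/\theta_0$. For $\theta=\lambda\theta_0$ with $\lambda\le1$, we have $D_\theta=\lambda D_{\theta_0}+(1-\lambda)D$. Its points can be steered into $\lambda D_{\theta_1}+(1-\lambda)D=D_{M\theta}$.

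By iteration, the points of any $D_\theta$ can be steered in time $jT$ into $D_{\theta'}$, where $\theta'=\min\{M^j\theta,\theta_1\}$. Combining with the process from $a$ given by Lemma 4.2, we can then keep $d\ge c\theta'$ for a further time $T$. In view of (5.2), this is (1.9) with $k=T^{-1}\log M$. Q.E.D.

**Proposition 5.3.**

*(a) If there are $T,\rho>0$ such that every point of $D$ can be steered in time $T$ into $\{d\ge\rho\}$, then $\kappa=\infty$.*

*(b) If $(F,G)$ is controllable and $Fa+Gu_a=0$ for some $(a,u_a)\in\operatorname{int}K$, then $\kappa>0$.*

*(c) If $K=\mathbb R^n\times U$, then $\kappa$ is the least real part $\lambda_+$ of an eigenvalue of $F$ on $X_+$, and $\kappa=\infty$ if $X_+=\{0\}$.*

*Proof.* We may assume $D\ne\mathbb R^n$; in (c) this is equivalent to $X_+\neq\{0\}$.

(a) Apply Lemma 5.2 with $\theta_1=\rho/(3\Delta)$ and let $\theta_0\to0$.

(b) By controllability, all points near $a$ can be steered to $a$ in time $1$ while staying in $K$. In particular $a\in\operatorname{int}D$. For $\theta_0<1$ close to $1$, the points of $D_{\theta_0}$ can thus be steered into $a+X_0$. This set lies in $D_{\theta_1}$ for every $\theta_1<1$, so Lemma 5.2 applies.

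(c) Here $X_0=X_-$, and we pass to the reduced system. Let $A_T$ be the compact convex set of the vectors $-\int_0^Te^{-Ft}Gu(t)\,dt$ with $u(t)\in U$. A point $s$ can be steered to $s'\in D$ in time $T$ exactly when $s\in A_T+e^{-FT}s'$. With $B$ the closed unit ball,
$$s+d(s)B\subset D=A_T+e^{-FT}D\subset A_T+e^{-FT}D_\theta+\theta\Delta|e^{-FT}|B .$$
Comparing support functions gives $s\in A_T+e^{-FT}D_\theta$ whenever $\theta\Delta|e^{-FT}|\le d(s)$. For $k<\lambda_+$ we have $|e^{-FT}|\le ce^{-kT}$, so $\kappa\ge\lambda_+$.

For the converse, choose a real vector $\pi\neq0$ with $|e^{-F^*T}\pi|\ge ce^{-\lambda_+T}$ for all $T\ge0$. Let $s^*$ maximize $\langle\pi,\cdot\rangle$ on $D$. If $s$ is steered to $s'$ in time $T$, then $s+d(s')e^{-FT}B\subset D$, whence
$$d(s')\,|e^{-F^*T}\pi|\le\langle\pi,s^*-s\rangle .$$
Take $s=s^*+e^{-kT}(a-s^*)$. Then $e^{kT}d(s)\ge d(a)$, while $d(s')\le ce^{(\lambda_+-k)T}$. So (1.9) fails for $k>\lambda_+$. Q.E.D.

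## 6. Proof of Theorem 2

We first record a consequence of (1.4) and (1.5). Let $y=(x,u)$ take values in $K$, with $x$ absolutely continuous on $[t_1,t_2]$, and put $w=\dot x-Fx-Gu$. Integration by parts gives
$$\langle p,x-\bar x\rangle\Big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\big\langle(\dot p+F^*p,G^*p),y-\bar z\big\rangle dt+\int_{(t_1,t_2]}\langle x-\bar x,dp_s\rangle+\int_{t_1}^{t_2}\langle p,w\rangle dt .$$
Since $x(t)\in\Omega$ for every $t$, it follows that
$$\langle p,x-\bar x\rangle\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\langle\zeta,y-\bar z\rangle\,d\mu+\int_{t_1}^{t_2}\langle p,w\rangle\,dt . \tag{6.1}$$
Note also that (1.10) says precisely that $e^{\omega t}p\in L^q(dt)$.

**STEP 1.** Define the nonincreasing function
$$\Gamma(t)=\int_t^\infty e^{\sigma(\tau-t)}|\zeta(\tau)|\,d\mu(\tau).$$
The function $f(\tau)=e^{(\omega-\delta)\tau}|\zeta(\tau)|$ belongs to $L^q(dt)$, and
$$e^{\omega t}\Gamma(t)=\int_t^\infty e^{-(\omega-\sigma)(\tau-t)}f(\tau)\,d\tau .$$
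By the inequalities of Young and Hölder, $e^{\omega t}\Gamma$ lies in $L^q(dt)$, is bounded, and tends to $0$ if $q<\infty$.

From (1.7) and (4.1),
$$\langle p(t),\bar x(t)-s\rangle\le c\big(1+|s-\bar x(t)|\big)\Gamma(t)\qquad(t\ge0,\ s\in D). \tag{6.2}$$
If $D=\mathbb R^n$, this gives $|p|\le c\Gamma$ and the theorem follows. Assume henceforth that $D\neq\mathbb R^n$.

**STEP 2.** Let $0<k<k_1<\kappa$, $T>0$ and $\theta=e^{-k_1T}$. For $t\ge0$ put
$$s=\bar x(t)+\theta P(x_0-\bar x(t)).$$
Then $d(s)\ge\theta d(x_0)$ and $|s-\bar x(t)|\le\theta\Delta$. By (1.9), some admissible process $z$ on $[t,\infty)$ starts at $s$ and satisfies $d(x(t+T))\ge\rho$, where $\rho>0$ is independent of $t$ and $T$.

By (4.1), $|z-\bar z|\le c_T$ on $[t,t+T]$, where $c_T$ denotes constants independent of $t$. So (6.1) gives
$$\langle p(t+T),x(t+T)-\bar x(t+T)\rangle\le\theta\Delta|p(t)|+c_T\Gamma(t).$$
Apply (6.2) at time $t+T$ to the points of the ball of radius $\rho$ about $x(t+T)$. This gives
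$$\rho|p(t+T)|+\langle p(t+T),\bar x(t+T)-x(t+T)\rangle\le c_T\Gamma(t).$$
Add the two inequalities, and fix $T$ so large that $\theta\Delta/\rho\le e^{-kT}$. We obtain
$$|p(t+T)|\le e^{-kT}|p(t)|+c\,\Gamma(t)\qquad(t\ge0). \tag{6.3}$$

**STEP 3.** The function $p$ is bounded on $[0,T]$, and $\Gamma(t)\le ce^{-\omega t}$. Iterating (6.3) therefore proves the last assertion of the theorem.

If $\omega<\kappa$, choose $k>\omega$ and put $\hat p(t)=e^{\omega t}|p(t)|$. With $\lambda=e^{(\omega-k)T}<1$,
$$\hat p(t+T)\le\lambda\hat p(t)+ce^{\omega t}\Gamma(t).$$
Hence, for every $t$, with norms taken with respect to Lebesgue measure,
$$(1-\lambda)\|\hat p\|_{L^q(0,t)}\le\|\hat p\|_{L^q(0,T)}+c\|e^{\omega\cdot}\Gamma\|_{L^q(0,\infty)} .$$
This proves (1.10). The recursion also shows that $\hat p$ is bounded. If $q<\infty$, it gives $\limsup\hat p\le\lambda\limsup\hat p$, so $\hat p(t)\to0$. Q.E.D.

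## 7. Proof of Theorem 3

Here $\kappa=\omega\in(0,\infty)$, so $D\ne\mathbb R^n$. We shall show that if (1.10) were attainable for a nonmeager set of linear costs, errors in the dynamics could be corrected almost locally in time. Such corrections would allow recovery at a rate greater than $\kappa$.

Let $\mathcal A$ be the set of admissible processes from $x_0$. By Lemma 4.1,
$$m(\zeta)=\min_{z\in\mathcal A}\langle\zeta,z\rangle_\mu$$
is attained for every $\zeta\in L^q$. We write $x_z$ for the state component of $z$.

A *perturbed process* is a pair $y=(x,u)\in L^\nu$ with values in $K$, such that $x$ is locally absolutely continuous, $x(0)=x_0$, and the *defect* $w(y)=\dot x-Fx-Gu$ is bounded and has bounded support.

**STEP 1 (an exact penalty).** Suppose that a solution $\bar z$ for the cost $\langle\zeta(t),z\rangle$ admits $p$ satisfying (1.4), (1.5) and (1.10). Let $y$ be a perturbed process. By Hölder's inequality, $\langle p,x_y-\bar x\rangle$ is Lebesgue integrable on $(0,\infty)$, so it tends to $0$ along some sequence $t_j\to\infty$. Applying (6.1) on $[0,t_j]$, we find that
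$$m(\zeta)\le\langle\zeta,y\rangle_\mu+N\|w(y)\|\qquad\text{for all perturbed processes }y, \tag{7.1}$$
for any integer $N\ge\|e^{\omega t}p\|_{L^q(dt)}$.

It thus suffices to find $\zeta$ for which (7.1) fails for every $N$. Perturbed processes of the reduced system lift with the same defect. So if $\zeta$ has this property for the reduced system, it has it for the original one. We may therefore assume that $D$ is compact. Each perturbed process is then bounded, and $\mathcal A$ is uniformly bounded.

**STEP 2 (Baire's theorem).** The unit ball $Z$ of $L^q$ is complete in the $L^1$ metric. For an integer $N\ge1$, let $Z_N$ be the set of $\zeta\in Z$ satisfying (7.1). It is closed, because both sides of (7.1) are continuous in that metric. By Baire's theorem, it is enough to show that each $Z_N$ has empty interior in $Z$.

Suppose that some $Z_N$ has an interior point. By truncation and scaling, it has an interior point $\zeta_0$ which vanishes beyond some $T_0$ and satisfies $\rho:=1-\|\zeta_0\|_q>0$. If $\zeta'$ vanishes on $[0,T_0]$ and $\|\zeta'\|_q\le\rho$, then
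$$\|\zeta'\|_1\le\rho\,\mu([T_0,\infty))^{1/\nu}.$$
After enlarging $T_0$, we therefore have $\zeta_0+\zeta'\in Z_N$ for all such $\zeta'$.

Put $\phi(y)=\langle\zeta_0,y\rangle_\mu-m(\zeta_0)$. This quantity depends only on the restriction of $y$ to $[0,T_0]$, and it is nonnegative on $\mathcal A$. For every $\zeta'$ as above, (7.1) reads
$$\min_{z\in\mathcal A}\big[\phi(z)+\langle\zeta',z-y\rangle_\mu\big]\le\phi(y)+N\|w(y)\| .$$
By the minimax theorem, for each perturbed process $y$ there is $z\in\mathcal A$ with
$$\phi(z)+\rho\|z-y\|_{[T_0,\infty)}\le\phi(y)+N\|w(y)\| . \tag{7.2}$$
The subscript indicates the set over which the $L^\nu$ norm is taken.

**STEP 3 (localization).** The following cut-off argument is akin to the classical passage from bounded solvability to exponential dichotomy [10]. Put $\ell=2N/\rho$ and $\eta=(\log2)/\ell$. From now on $S$ denotes a positive integer multiple $j\ell$ of $\ell$.

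Let $y$ be a perturbed process with $\phi(y)\ge0$, whose defect is supported in $[t_1,t_2]$, where $t_1-S\ge T_0$. We claim that some $z\in\mathcal A$ satisfies
$$\phi(z)+\rho\|z-y\|_{[T_0,\infty)\setminus[t_1-S,\,t_2+S]}\le2\phi(y)+Ne^{-\eta S}\|w(y)\| . \tag{7.3}$$

Put $I_i=[t_1-i\ell,t_2+i\ell]$ and $y_0=y$. Suppose that $y_i$ is a perturbed process which equals $y$ outside $I_i$ and has its defect supported in $I_i$. Let $z_i$ be given by (7.2) for $y_i$.

For $i<j$, let $\chi_i$ equal $1$ on $I_i$, vanish outside $I_{i+1}$, and be affine on the two remaining intervals. Set
$$y_{i+1}=y_i+\chi_i(z_i-y_i).$$
This is a perturbed process which equals $y$ outside $I_{i+1}$, so $\phi(y_{i+1})=\phi(y)$. Its defect is $\dot\chi_i(x_{z_i}-x_{y_i})$. By (7.2) and the choice of $\ell$,
$$N\|w(y_{i+1})\|\le\tfrac12\big(\phi(y)+N\|w(y_i)\|\big).$$
Hence $N\|w(y_j)\|\le\phi(y)+2^{-j}N\|w(y)\|$, and $z=z_j$ satisfies (7.3).

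**STEP 4 (fast recovery near certain trajectories).** Fix
$$k=\max\{\omega/2,\ \omega-\eta/2\},\qquad\gamma=\omega+\eta+k .$$
Then $0<k<\kappa$ and $\gamma\ge2\omega+\eta/2$.

*Claim.* There are $c_1,c_2>0$ such that the following holds for all sufficiently large $S$, uniformly in $\tau\ge T_0$. If $z^0\in\mathcal A$ and $\phi(z^0)\le e^{-\omega\tau-\gamma S}$, then some $z\in\mathcal A$ satisfies
$$\phi(z)\le c_2e^{-\omega\tau-\gamma S},\qquad|x_z(\tau)-x_{z^0}(\tau)|\le c_2e^{-\gamma S},\qquad d\big(x_z(\tau+2S+3)\big)\ge c_1 . \tag{7.4}$$

To prove this, put $t_1=\tau+S+1$, $t_2=t_1+1$ and $\theta=e^{-kS}$. Fix once and for all an admissible process which stays in $\operatorname{int}D$ on $[0,1]$, and let $z^a$ be its translate starting at time $t_1$. Define
$$y=z^0\ \text{ on }[0,t_1],\qquad y(t)=z^0(t)+\theta\,(t-t_1)\big(z^a(t)-z^0(t)\big)\ \text{ on }[t_1,t_2].$$
By concavity, $d(x_y(t_2))\ge c\theta$. By (1.9), we can continue $y$ beyond $t_2$ as an admissible process with $d(x_y(t_2+S+1))\ge2c_1$. Here $c_1>0$ is a fixed constant, which we take to be at most the constant $c_k$ of (1.9).

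The defect of $y$ is $\theta(x_{z^a}-x_{z^0})$ on $[t_1,t_2]$ and zero elsewhere. Hence
$$\|w(y)\|\le ce^{-\omega\tau-(\omega+k)S}.$$
Also $\phi(y)=\phi(z^0)$. So there is $z\in\mathcal A$ for which the left side of (7.3) is at most $ce^{-\omega\tau-\gamma S}$. This gives the first inequality in (7.4).

Both $z$ and $y$ satisfy the differential equation on $[t,t+1]$, for $t=\tau$ and for $t=\tau+2S+2$. On these two intervals,
$$\max|x_z-x_y|\le c\int_t^{t+1}|z-y|\le ce^{\omega t}\|z-y\|_{[t,t+1]}\le ce^{\omega(t-\tau)-\gamma S}.$$
The first interval gives the second inequality in (7.4). On the second, the bound is $ce^{(2\omega-\gamma)S}$, which is below $c_1$ for large $S$. This proves the claim.

Apply the claim with $\tau=T_0$ and with $z^0$ a minimizer of $\phi$ on $\mathcal A$, so that $\phi(z^0)=0$. For $\tau_0=T_0+2S+3$ we get $e^{\omega\tau_0}\phi(z)\le ce^{(2\omega-\gamma)S}$. Consequently, for every $\varepsilon>0$ there are $z^*\in\mathcal A$ and $\tau_0\ge T_0$ with
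$$\phi(z^*)\le\varepsilon e^{-\omega\tau_0},\qquad d(x_{z^*}(\tau_0))\ge c_1 . \tag{7.5}$$

**STEP 5 (approaching an arbitrary trajectory).** There are $\beta,c_3>0$ with the following property. If $d(s)\ge c_1$, $z'$ is any admissible process and $t\ge0$, then $s$ can be steered in time $t$ to within $c_3e^{-\beta t}$ of $x_{z'}(t)$.

Indeed, put $\lambda=c_1/(3\Delta)$, and choose $T_1>0$ with $e^{kT_1}c_1\ge2$. By (5.1), $s=\lambda x_{z'}(0)+(1-\lambda)s'$ with $d(s')\ge c_1/2$. By (1.9), $s'$ can be steered in time $T_1$ to a point $s_1$ with $d(s_1)\ge c_1$. So $s$ can be steered to $\lambda x_{z'}(T_1)+(1-\lambda)s_1$.

Repeating the argument, we steer $s$ in time $jT_1$ to
$$\big(1-(1-\lambda)^j\big)x_{z'}(jT_1)+(1-\lambda)^js_j,\qquad d(s_j)\ge c_1 .$$
Continue with the same convex combination of $z'$ and any admissible process from $s_j$. The distance to $x_{z'}$ then remains at most $(1-\lambda)^j\Delta$, which proves the assertion.

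**STEP 6 (the contradiction).** Put $A=\gamma/\beta$, and choose $k'\in(0,\omega)$ with $A(\omega-k')<\eta/2$. Then
$$\gamma+k'A>(A+2)\omega . \tag{7.6}$$
Let $M=(c_2+c_3)/c_{k'}$, where $c_{k'}$ is the constant of (1.9) for $k'$. Let $S$ be large, and let $s$ be any point with
$$d(s)\ge Me^{-(\gamma+k'A)S}.$$
By (1.9), some admissible process $z'$ from $s$ reaches at time $AS$ a point $s'$ with $d(s')\ge(c_2+c_3)e^{-\gamma S}$.

Take $z^*$ and $\tau_0$ from (7.5) with $\varepsilon=e^{-(\omega A+\gamma)S}$, and put $\tau=\tau_0+AS$. Follow $z^*$ until $\tau_0$, and then approach $z'$ as in Step 5. This gives $z^0\in\mathcal A$ with
$$\phi(z^0)=\phi(z^*)\le e^{-\omega\tau-\gamma S},\qquad|x_{z^0}(\tau)-s'|\le c_3e^{-\gamma S}.$$

The claim of Step 4 now provides $z\in\mathcal A$ with $|x_z(\tau)-s'|\le d(s')$ and $d(x_z(\tau+2S+3))\ge c_1$. In particular $2s'-x_z(\tau)\in D$. Average the part of $z$ after $\tau$ with any admissible process from $2s'-x_z(\tau)$. By concavity of $d$, this steers $s'$ in time $2S+3$ into $\{d\ge c_1/2\}$.

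Thus every such $s$ can be steered into $\{d\ge c_1/2\}$ in time $(A+2)S+3$. By (5.2), Lemma 5.2 applies with
$$\theta_0=\frac{M}{d(a)}\,e^{-(\gamma+k'A)S},\qquad\theta_1=\frac{c_1}{6\Delta}.$$
Letting $S\to\infty$ and using (7.6), we obtain
$$\kappa\ge\frac{\gamma+k'A}{A+2}>\omega .$$
This contradicts $\kappa=\omega$. Q.E.D.

## References

1. S. M. Aseev, A. V. Kryazhimskii, The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons, SIAM J. Control Optim. 43 (2004) 1094–1119.
2. S. M. Aseev, V. M. Veliov, Maximum principle for infinite-horizon optimal control problems with dominating discount, Dyn. Contin. Discrete Impuls. Syst. Ser. B 19 (2012) 43–63.
3. S. M. Aseev, V. M. Veliov, Maximum principle for infinite-horizon optimal control problems under weak regularity assumptions, Proc. Steklov Inst. Math. 291, Suppl. 1 (2015) 22–39.
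4. J. P. Aubin, F. H. Clarke, Shadow prices, duality and Green's formula for a class of optimal control problems, MRC Technical Summary Report 1900, Univ. of Wisconsin, Madison (1978).
5. V. Basco, Control problems on infinite horizon subject to time-dependent pure state constraints, arXiv:2310.15771.
6. V. Basco, P. Cannarsa, H. Frankowska, Necessary conditions for infinite horizon optimal control problems with state constraints, Math. Control Relat. Fields 8 (2018) 535–555.
7. L. M. Benveniste, J. A. Scheinkman, Duality theory for dynamic optimization models of economics: the continuous time case, J. Econom. Theory 27 (1982) 1–19.
8. P. Cannarsa, H. Frankowska, Value function, relaxation, and transversality conditions in infinite horizon optimal control, J. Math. Anal. Appl. 457 (2018) 1188–1217.
9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).
10. W. A. Coppel, *Dichotomies in Stability Theory*, Lecture Notes in Math. 629, Springer, Berlin (1978).
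11. K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 42–47.
12. D. V. Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092.
13. M. J. P. Magill, Pricing infinite horizon programs, J. Math. Anal. Appl. 88 (1982) 398–421.
14. L. W. McKenzie, Optimal economic growth, turnpike theorems and comparative dynamics, in *Handbook of Mathematical Economics*, Vol. III, North-Holland, Amsterdam (1986).
15. S. M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.
16. R. T. Rockafellar, State constraints in convex control problems of Bolza, SIAM J. Control 10 (1972) 691–715.
17. S.-I. Takekuma, A support price theorem for the continuous time model of capital accumulation, Econometrica 50 (1982) 427–442.
18. N. Tauchnitz, Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints, arXiv:2007.09692.
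19. M. L. Weitzman, Duality theory for infinite horizon convex models, Management Sci. 19 (1973) 783–789.
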